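# Learning to Stop at Almost Every Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Russo, Zeevi and Zhang showed that, in an exponential-power location family, a discounted stopping problem with effective horizon $H$ can be solved almost optimally after $\log^2 H$ samples. We ask how much of this survives in an arbitrary one-parameter family. We show: (i) if the family is stochastically ordered and its parameter can be estimated at the usual rate, polylogarithmically many samples suffice at almost every parameter, however irregular the tails; and (ii) a series test decides exactly which exploration lengths work for all such families, and gives the Hausdorff measure of the parameters at which learning fails. Up to powers of $\log\log H$, the critical length is $\log^2H$, $\log^3H$ or $\log^4H$ under stretched-exponential, lognormal or Pareto tail bounds. Neither "ordered" nor "almost" can be removed. If either is dropped, the best fraction of the optimal value that any stopping rule can guarantee is about $0.2815$, which is attainable without knowing the family.

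## 1 Introduction

**Stopping with a known distribution.** A seller receives i.i.d. offers $X_1,X_2,\ldots$ and earns $\gamma^nX_n$ by accepting the $n$th. Write $H=\gamma/(1-\gamma)$ for the effective horizon and $\ell=\log H$. It is classical that the optimal expected reward $V$ is the unique solution of
$$V=H\,\mathbb E(X-V)^+, \tag{1}$$
and that it is attained by accepting the first offer above $V$.

**Stopping with an unknown parameter.** Russo, Zeevi and Zhang (2021) take offers with density proportional to $\exp(-|x-\theta|^\alpha)$ and unknown $\theta$. Their seller estimates $\theta$ from $N$ offers, solves (1) for the fitted distribution, and commits to the resulting threshold. For $\alpha>1$, relative regret vanishes at every $\theta$ once $N$ outgrows $(\ell^{1-1/\alpha}/\log\ell)^2$. For $\alpha\in[1/2,1]$, one sample is enough. In all cases $\ell^2$ samples suffice.

Their proofs use precise tail expansions, and they point to the special form of the family as a limitation. Their lower bound concerns the plug-in policy alone. This leaves two questions. Which feature of the family makes so few samples sufficient? How many samples does the best policy need when only that feature is assumed?

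**Main contributions.** We show that stochastic order is enough, provided that a null set of parameters is given up. Suppose the offer quantile at tail probability $e^{-\ell}$ is at most $e^{b(\ell)}$. Then $N(\ell)$ samples give vanishing regret at almost every parameter, in every ordered family with a $\sqrt N$-consistent estimator, if and only if
$$\sum_{\ell=1}^\infty \frac{b(\ell)}{\sqrt{N(\ell)}}<\infty .$$
When the series diverges, we construct a family with the following property. For every policy that commits after $N(\ell)$ samples, at almost every parameter, the entire value is lost along some sequence of discount factors. A similar test holds for Hausdorff measures; see Theorem 1.

For tails bounded as in Russo et al., the test shows that $\ell^2(\log\ell)^{4+\varepsilon}$ samples suffice and $\ell^2(\log\ell)^4$ do not. Their exponent $2$ is thus the correct one for the whole class of ordered families with such tails. If regret is averaged over the parameter, the critical sample size falls to $b(\ell)^2$; see Theorem 2.

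Finally, their guarantee at *every* parameter does not extend to this class, even for rules that never stop learning. Without order, the almost-everywhere guarantee fails too. In both cases we find the best attainable fraction of the value; see Theorem 3.

**Broader relevance.** Our upper bounds use no expansion of the Bellman threshold. They use that underestimation is safe, and that $\log V$ is monotone in the parameter, has a short range, and is Lipschitz in $\ell$. A dynamic program with these properties may be very sensitive to its parameter, but only at few parameter values.

**Related literature.** Parametric results on learning to stop concern explicit families. Martinsek (1984) treats exponential offers. Kim, Grebennikova and Perchet (2026) treat a finite horizon $n$ and distributions $1-e^{-\theta\phi(x)}$, under a regularity condition on $\phi$ at the endpoint. They obtain asymptotic optimality from $\omega(\log^2n)$ samples by using a conservative parameter estimate. Our policy follows the same principle, which also appears in the sample complexity theory of monotone problems (Guo et al., 2021). Goldenshluger and Zeevi (2022) give nonparametric guarantees in extreme-value domains of attraction. We assume no such regularity.

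For a completely unknown distribution and a finite horizon, Correa et al. (2019) show that no rule beats the secretary ratio $1/e$. AmaniHamedani et al. (2026) give explicit hard instances with nested supports. They also show that rules which ignore the history can be arbitrarily poor. The finite problem in our Proposition 3 uses this nesting idea, which has a precursor in Samuels (1981), and our analysis of it adapts the linear program of Buchbinder, Jain and Singh (2014). The cutoff rule and the constant in Theorem 3 are known from the discounted secretary problem (Rasmussen and Pliska, 1976; see also Crews et al., 2019). In these earlier lower bounds the distribution changes with the horizon. Ours hold for a distribution that stays fixed, inside one estimable family with a prescribed tail bound.

Lower bounds that hold at almost every parameter are familiar from Rissanen (1986). The form of Theorem 1 is borrowed from the theorems of Khintchine and Jarník on Diophantine approximation. Its Hausdorff part uses the mass transference principle of Beresnevich and Velani (2006).

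**Organization of the paper.** Sections 2 and 3 set out the problem and the policy. Section 4 states the main results, and Section 5 the three propositions behind them. Section 6 evaluates the results for common tails, and Section 7 discusses what remains open. The proofs are in the Appendix.

## 2 Problem Formulation

**The model.** Offers are drawn from a member of a known family $(F_\theta)_{\theta\in[0,1]}$, measurable in $\theta$. Each $F_\theta$ has a finite mean and gives positive mass to $(0,\infty)$. Stopping rules may be randomized, and never stopping earns zero. We index discount factors $\gamma\ge1/2$ by $\ell\ge0$, so that $H=e^\ell=\sum_{n\ge1}\gamma^n$. Let $V(\theta,\ell)>0$ solve (1) under $F_\theta$.

**Performance metric and policies.** A policy specifies a stopping rule $\tau$ for each $\ell$. Its relative regret is
$$\mathcal R(\theta,\ell,\tau)=1-\frac{\mathbb E_\theta[\gamma^\tau X_\tau]}{V(\theta,\ell)} .$$

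A *budget* is a nondecreasing function $N(\ell)$ with positive integer values and $N(\ell)=o(e^\ell)$. A *committed policy* with budget $N$ receives $N(\ell)$ free draws from $F_\theta$, independent of the offers. From these draws and a random seed it measurably selects a list $S=(S_1,S_2,\ldots)$ of Borel sets. It then stops at
$$\tau_S=\min\{n:X_n\in S_n\}.$$
Randomized and time-varying thresholds are included. Explore-then-commit policies correspond to $S_1=\dots=S_N=\emptyset$, with the rejected offers in the role of the draws.

**Admissible families and notation.** A family is:

- *ordered* if $F_{\theta'}(x)\le F_\theta(x)$ for all $x$ whenever $\theta\le\theta'$;
- *estimable* if there are estimators $\hat\theta_N\in[0,1]$, based on $N$ draws, such that $\sqrt N(\hat\theta_N-\theta)$ is tight under each $\theta$;
- *Lipschitz* if $h(F_\theta,F_{\theta'})\le2|\theta-\theta'|$, where $h(F,G)^2=\int(\sqrt{dF}-\sqrt{dG})^2$.

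The last property is never assumed in an upper bound. It serves to show that the lower bounds do not rely on a discontinuous parametrization.

An *envelope* is a nondecreasing unbounded function $b:[0,\infty)\to[0,\infty)$ such that, for some constants $\rho<1$ and $C_b\ge0$,
$$b(\ell+u)\le b(\ell)+\rho u+C_b\qquad(\ell,u\ge0).$$
A family *has envelope $b$* if $\mathbb P_\theta(X>e^{b(\ell)})\le e^{-\ell}$ for all $\theta$ and $\ell$. The family of Russo et al. has envelope $\alpha^{-1}\log(1+\ell)+C$.

We write $\mathcal H^s$ for $s$-dimensional Hausdorff measure. Thus $\mathcal H^1$ is Lebesgue measure, and $\mathcal H^s([0,1])=\infty$ for $s<1$.

## 3 The Shaded Plug-in Policy

The upper bounds in Theorems 1 and 2 come from lowering the estimate by a margin before using it.

> **Algorithm 1: Shaded plug-in policy.** Input: sample size $N$, margin $\delta>0$.
> 1. Reject the first $N$ offers and compute $\hat\theta_N$ from them.
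> 2. Put $\underline\theta=(\hat\theta_N-\delta)^+$ and solve (1) for $V(\underline\theta,\ell)$.
> 3. Accept the first later offer above $V(\underline\theta,\ell)$.

The margin will be of larger order than $N^{-1/2}$. It depends on the family only through the envelope.

## 4 Main Results: Sample Complexity

**Regret at a fixed parameter.** For an envelope $b$, a budget $N$ and $s\in(0,1]$, define
$$\Sigma_s=\sum_{\ell=1}^\infty b(\ell)\,N(\ell)^{-s/2}.$$

**Theorem 1 (Series test).**

(i) *If $\Sigma_s<\infty$, there are margins $\delta(\ell)$ such that, in every ordered estimable family with envelope $b$, Algorithm 1 satisfies*
$$\lim_{\ell\to\infty}\mathcal R(\theta,\ell,\tau)=0\quad\text{for all $\theta$ outside a set of $\mathcal H^s$-measure zero.}$$

(ii) *If $\Sigma_s=\infty$, there is an ordered, estimable, Lipschitz family with envelope $b$ in which every committed policy with budget $N$ satisfies*
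$$\limsup_{\ell\to\infty}\mathcal R(\theta,\ell,\tau)=1\quad\text{for all $\theta$ in a set of $\mathcal H^s$-measure }\mathcal H^s([0,1]).$$

*Part (i) also holds with $b(\ell)=\ell$ for every ordered estimable family, with no tail bound assumed.*

**Discussion.** For $s=1$ this is a zero–one law: regret vanishes almost everywhere in every family, or it has upper limit one almost everywhere in some family. The hard family is fixed before the policy is chosen, so the policy may be tailored to it. By the last sentence of the theorem, $\ell^4(\log\ell)^{2+\varepsilon}$ samples suffice almost everywhere as soon as the means are finite.

**Regret averaged over the parameter.** For the average, what matters is whether the terms of $\Sigma_1$ tend to zero.

**Theorem 2 (Average regret).**

(i) *If $N(\ell)/b(\ell)^2\to\infty$, there are margins such that, in every ordered estimable family with envelope $b$, Algorithm 1 satisfies $\int_0^1\mathcal R(\theta,\ell,\tau)\,d\theta\to0$.*

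(ii) *If $\liminf N(\ell)/b(\ell)^2=0$, there is an ordered, estimable, Lipschitz family with envelope $b$ in which every committed policy with budget $N$ satisfies $\limsup\int_0^1\mathcal R(\theta,\ell,\tau)\,d\theta=1$.*

**Arbitrary stopping rules.** One might hope to remove the exceptional set, or the order assumption, by learning throughout the sale. Neither is possible. Put
$$E_1(y)=\int_y^\infty\frac{e^{-x}}x\,dx,\qquad \kappa=\max_{y>0}\,yE_1(y)\approx0.2815 .$$

**Theorem 3 (Limits of unrestricted learning).** *Let $b$ be any envelope.*

(i) *There is a policy, not depending on the family, with $\limsup_\ell\mathcal R(\theta,\ell,\tau)\le1-\kappa$ for every family and every $\theta$.*

(ii) *There is an ordered estimable family with envelope $b$ in which every policy has $\limsup_\ell\mathcal R(\theta,\ell,\tau)\ge1-\kappa$ on a dense $G_\delta$ set of parameters.*

(iii) *There is an estimable family with envelope $b$, not ordered, in which every policy has $\limsup_\ell\mathcal R(\theta,\ell,\tau)\ge1-\kappa$ at almost every parameter.*

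Since $b$ may grow arbitrarily slowly, the offers in (ii) and (iii) can have tails much lighter than Gaussian.

## 5 Theoretical Foundations: Sensitivity of the Value to the Parameter

Let $v=\log V$, and measure sensitivity by
$$\Delta(\theta,\ell,\delta)=v(\theta,\ell)-v\big((\theta-2\delta)^+,\ell\big).$$
Russo et al. found that underestimation is harmless in their family. The general form of that observation is as follows.

**Proposition 1 (Cost of shading).** *In an ordered family, Algorithm 1 satisfies*
$$\mathcal R(\theta,\ell,\tau)\le N/H+\mathbb P_\theta(|\hat\theta_N-\theta|>\delta)+\Delta(\theta,\ell,\delta).$$

**Proposition 2 (Sensitive parameters are rare).** *Take an ordered family with envelope $b$, or any ordered family and $b(\ell)=\ell$. If $\delta_j>0$ and $\sum_jb(j)\delta_j^s<\infty$, then $\Delta(\theta,\ell,\delta_{\lfloor\ell\rfloor})\to0$ for all $\theta$ outside a set of $\mathcal H^s$-measure zero.*

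**Interpretation of the series.** The function $v(\cdot,\ell)$ is monotone and its range has length $O(b(\ell))$. It therefore has $O(b(\ell))$ steep rises of any fixed height. Each one affects an interval of parameters of length about $N^{-1/2}$, so the affected fraction is about $b(\ell)/\sqrt N$. Since $v$ is Lipschitz in $\ell$, it is enough to inspect a bounded number of horizons per unit of $\ell$. Adding the affected fractions gives $\Sigma_1$.

**A finite hard problem.** A steep rise alone does not defeat the seller, who could start with a high threshold and lower it over time. To prevent this, the offer that carries the value must be rare.

Let $\eta=4^{-t}$ for an integer $t\ge1$. Put $m=\eta^{-4}$, assume $H\ge2m^2$, and let $p=\eta/H$. Fix prices $0<x_0<x_1<\dots<x_m$ and a distribution $D$ on $[0,x_0]$. For $1\le j\le m$, let $G_j^D$ put mass $p$ on each of $x_1,\ldots,x_j$ and distribute the remaining mass $1-jp$ according to $D$. Define
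$$\phi_j(\tau,D)=\eta^{-1}\,\mathbb E_{G_j^D}[\gamma^\tau;\,X_\tau=x_j].$$
This lies in $[0,1]$, because the expectation is at most $\sum_n\gamma^np=\eta$. When the prices are far apart, $\phi_j$ is approximately the fraction of the optimal value that $\tau$ earns.

**Proposition 3 (Unknown top price).**

(i) *For each list $S$ there are numbers $\psi_j(S)\in[0,1]$ such that $\phi_j(\tau_S,D)\le\psi_j(S)$ for all $D$, and $\frac1m\sum_j\psi_j(S)\le2\eta$.*

(ii) *For every stopping rule $\tau$ and every $D$, $\frac1m\sum_j\phi_j(\tau,D)\le\kappa+6\eta$.*

**Outline of the proofs.** Propositions 1 and 2 give the guarantees for Algorithm 1. For the lower bounds, we place copies of the finite problem in short intervals of parameters, with $j$ increasing across each interval. The intervals are too short for the samples to reveal $j$. The main difficulty is to fit order $b(\ell)$ copies per unit of $\ell$ into a single ordered family, since order forbids removing an offer once it has been added. We reuse each range of prices at many horizons and put the longer horizons further to the left. The offers inherited from the left are then either too low or too rare to matter.

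## 6 Illustration

The table evaluates Theorems 1 and 2 for three tail bounds. Each entry refers to the worst ordered estimable family with that envelope and the best committed policy.

| Tail bound | Order of $b(\ell)$ | Critical $N$ for average regret | Vanishing regret almost everywhere | Dimension of the failure set for $N\asymp\ell^k$ |
|---|---|---|---|---|
| $\exp(-x^\alpha)$, $\alpha>0$ | $\log\ell$ | $(\log\ell)^2$ | $N\asymp\ell^2(\log\ell)^c$ works iff $c>4$ | $\min(1,2/k)$ |
| Lognormal | $\sqrt\ell$ | $\ell$ | $N\asymp\ell^3(\log\ell)^c$ works iff $c>2$ | $\min(1,3/k)$ |
| Pareto, index $>1$ | $\ell$ | $\ell^2$ | $N\asymp\ell^4(\log\ell)^c$ works iff $c>2$ | $\min(1,4/k)$ |

For the last column, $\Sigma_s$ diverges at the stated dimension, and the margins $\delta_j=\log(j+2)/\sqrt{N(j)}$ satisfy Proposition 2 for every larger $s\le1$.

In the location family of Russo et al., heavier tails reduce the number of samples required. Over all ordered families they increase it, because they leave room for more steep rises in the value.

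## 7 Discussion and Open Problems

The almost-everywhere upper bound is not limited to one parameter. If a family on $[0,1]^d$ is ordered in each coordinate, shade the estimate along $(1,\ldots,1)$. Applying Proposition 2 on each line in that direction, and then Fubini's theorem, gives Theorem 1(i) for $s=1$ with the same series.

Our lower bounds are worst-case statements. The hard families are built for the purpose, and a particular family may need far fewer samples. The failures occur along a sequence of discount factors. For $N\gg b^2$ this is unavoidable, since Theorem 2(i) makes regret tend to zero in measure.

We leave open the boundary case $N\asymp b^2$ of Theorem 2. We also do not know the best constant in Theorem 3(ii) for Lipschitz families, or whether the series test changes when stochastic order is strengthened to a monotone likelihood ratio.

## A The Value Function and Proofs of Propositions 1 and 2

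**Lemma 1.**

(a) *The function $v(\theta,\ell)$ is nondecreasing and $1$-Lipschitz in $\ell$. In an ordered family it is nondecreasing in $\theta$.*

(b) *In an ordered family, $v(0,0)\le v(\theta,\ell)\le\ell+C$. If the family has envelope $b$, then also $v(\theta,\ell)\le b(\ell)+C$. The constant $C$ does not depend on $\theta$ or $\ell$.*

(c) *If $0\le y\le V(\theta,\ell)$, accepting the first offer above $y$ earns at least $y$ under $F_\theta$.*

*Proof.* (a) The function $y\mapsto H\mathbb E_\theta(X-y)^+-y$ is strictly decreasing. It is nondecreasing in $H$, and in $\theta$ when the family is ordered. Its root $V$ is therefore nondecreasing in both. It follows that $V/H=\mathbb E_\theta(X-V)^+$ is nonincreasing in $H$, which is the Lipschitz bound.

(b) The first claim follows from (a) and $V\le H\mathbb E_1X^+$. For the second, suppose $V\ge e^{b(\ell)}$. Splitting the tail at the points $e^{b(\ell+u)}$, $u=0,1,\ldots$, gives
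$$V\le e^\ell\,\mathbb E_\theta[X;X>e^{b(\ell)}]\le\sum_{u\ge0}e^{b(\ell+u+1)-u}\le e^{b(\ell)+1+C_b}\sum_{u\ge0}e^{-(1-\rho)u}.$$

(c) Let $q=\mathbb P_\theta(X>y)$. Summing a geometric series, the reward is
$$\frac{H\,\mathbb E_\theta[X;X>y]}{1+Hq}=y+\frac{H\,\mathbb E_\theta(X-y)^+-y}{1+Hq}\ge y. \tag{2}$$
∎

**Proof of Proposition 1.** If $|\hat\theta_N-\theta|\le\delta$, then $(\theta-2\delta)^+\le\underline\theta\le\theta$. By Lemma 1(a,c), the conditional reward is then at least $\gamma^NV(\underline\theta,\ell)\ge\gamma^Ne^{-\Delta}V(\theta,\ell)$. Otherwise it is nonnegative. Hence
$$1-\mathcal R\ge\gamma^N\,\mathbb P_\theta(|\hat\theta_N-\theta|\le\delta)\,e^{-\Delta}.$$
The claim follows from $1-\gamma^N\le N/H$ and $1-e^{-\Delta}\le\Delta$. ∎

**Proof of Proposition 2.** Fix an integer $q\ge1$, and suppose $\Delta(\theta,\ell,\delta_j)>2/q$ with $j=\lfloor\ell\rfloor$. Put $\ell'=\lfloor q\ell\rfloor/q$. Lemma 1(a) gives $\Delta(\theta,\ell',\delta_j)>1/q$. So some $y\in q^{-1}\mathbb Z$ satisfies
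$$v\big((\theta-2\delta_j)^+,\ell'\big)<y\le v(\theta,\ell').$$
Let $c=\inf\{\vartheta:v(\vartheta,\ell')\ge y\}$. By monotonicity, $\theta\in[c,c+2\delta_j]$.

For each $j$ there are $q$ possible values of $\ell'$. By Lemma 1(b) there are at most $q(b(j)+C')$ possible values of $y$, for a constant $C'$. Thus, for every $J$, the set where $\limsup\Delta>2/q$ is covered by intervals whose lengths, raised to the power $s$, sum to at most
$$\sum_{j\ge J}q^2\,(b(j)+C')\,(2\delta_j)^s .$$
This tends to zero as $J\to\infty$, so the set is $\mathcal H^s$-null. Take the union over $q$. ∎

## B Construction of the Hard Families

Fix an envelope $b$. In each period, the offer is the largest of a base offer and the prices of the buyers who appear. The base offer is $\theta+Z$ clipped to $[0,1]$, where $Z$ is standard normal. Each buyer has a fixed price greater than $1$ and appears independently, with a probability that depends on $\theta$. Offers are nonnegative, so $0\le\mathcal R\le1$.

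We add finitely many buyers in each of the stages $t=1,2,\ldots$, and suppress $t$ in the notation where possible.

**Constants of stage $t$.** Let $\eta=4^{-t}$, $m=\eta^{-4}$ and $B=m\log(\eta^{-2})$. Define the prices
$$x_{k,i}=e^{kB}\eta^{-2i}\qquad(k\ge1,\ 0\le i\le m),$$
so that $x_{k,m}=x_{k+1,0}$. Choose a positive integer $A$ with
$$2me^{B-A}\le\eta^2/4,\qquad m\sum_{r\ge A}(r+2+C_b)e^{-r}\le2^{-t}. \tag{3}$$

A *label* is a pair of positive integers $(k,\ell)$ with $\ell\ge A$ and
$$b(\ell)/2\le kB,\qquad (k+1)B\le b(\ell-A).$$
It specifies a range of prices and a horizon. Each $\ell$ occurs in at most $b(\ell)$ labels. Since $b(\ell-A)\ge b(\ell)-A-C_b$, each large $\ell$ occurs in at least $b(\ell)/(3B)$ labels.

Let $\ell_0$ be the largest $\ell$ used in earlier stages, with $\ell_0=0$ for $t=1$. Choose an integer $L$ so large that:

- $e^L\ge2m^2$, and every integer $\ell\ge L$ occurs in at least $b(\ell)/(3B)$ labels;
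- all prices of earlier stages are at most $e^{b(L)/2}$;
- the following bound holds, which is possible because $\rho<1$:
$$\sum_{\ell\ge L}m\,b(\ell)\,e^{b(\ell)-\ell}\le2^{-t}\eta^2e^{-\ell_0}. \tag{4}$$

**Windows of stage $t$.** The stage is specified by finitely many disjoint half-open intervals in $[0,1]$, called *windows*. Their lengths and positions are chosen in Appendix C. They carry distinct labels, whose values of $\ell$ are at least $L$ and are congruent modulo $A$. From left to right, the labels are arranged by increasing $k$, and for equal $k$ by **decreasing** $\ell$.

Cut each window into $m$ equal pieces. The first $\eta$-fraction of the $i$th piece is the $i$th *ramp*, and the rest of that piece is the $i$th *cell*.

A window with label $(k,\ell)$ contributes $m$ buyers. The $i$th has price $x_{k,i}$ and appears with probability $\eta e^{-\ell}\chi_i(\theta)^2$. Here $\chi_i$ is $0$ everywhere to the left of the $i$th ramp, $1$ everywhere to its right, and linear on the ramp.

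The left side of (4) bounds the sum, over the buyers of the stage, of price times appearance probability. Summed over all stages this is less than $1/2$. Hence finitely many buyers appear in a period almost surely, and the offer has a finite mean.

**Lemma 2.** *The family is ordered and estimable, and has envelope $b$. It is Lipschitz if, at every stage, each window $W$ with label $(k,\ell)$ satisfies*
$$|W|\ge 2^tm\sqrt{2/\eta}\;e^{-\ell/2}. \tag{5}$$

*Proof.* The base offer and all appearance probabilities are nondecreasing in $\theta$, so the family is ordered.

The event $\{X<1\}$ has probability at least $1/4$ and requires that no buyer appears. Given this event, $X=0$ has probability $\Phi(-\theta)/\Phi(1-\theta)$, where $\Phi$ is the normal distribution function. This is a smooth function of $\theta$ with nonvanishing derivative, because $(\log\Phi)''<0$. Inverting the empirical conditional frequency gives a $\sqrt N$-consistent estimator.

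For the envelope, fix $u\ge0$. A buyer of stage $t$ with price above $e^{b(u)}$ has a label with $b(u)<(k+1)B\le b(\ell-A)$. This forces $\ell>u+A$, and leaves at most $1+(\ell-u)+C_b$ values of $k$ for each $\ell$. By (3), with $r=\lfloor\ell-u\rfloor$, these buyers have total probability at most $2^{-t}e^{-u}$. Now sum over $t$.

For the last claim, recall that $h$ does not increase under measurable maps, and that $h^2$, hence $h$, is subadditive over independent coordinates. The base offer contributes at most $|\theta-\theta'|/2$. Bernoulli laws with means $q,q'\le1/2$ are at distance at most $\sqrt2\,|\sqrt q-\sqrt{q'}|$, so a buyer contributes at most
$$\sqrt{2\eta e^{-\ell}}\;|\chi_i(\theta)-\chi_i(\theta')|.$$
Its ramp has length $\eta|W|/m$. By (5), the contribution is at most $2^{-t}$ times the length of the part of the ramp between $\theta$ and $\theta'$. The ramps of a stage are disjoint, so stage $t$ contributes at most $2^{-t}|\theta-\theta'|$. ∎

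We next compare the family with the finite problem, using the following fact. If $F$ and $G$ are within $\varepsilon$ in total variation, then for every rule $\tau$ and price $x$,
$$\big|\mathbb E_F[\gamma^\tau;X_\tau=x]-\mathbb E_G[\gamma^\tau;X_\tau=x]\big|\le H\varepsilon. \tag{6}$$
Indeed, couple the two offer sequences period by period. They first differ at time $n$ with probability at most $\varepsilon$, and on that event the two payoffs differ by at most $\gamma^n$.

Fix a window $W$ of stage $t$ with label $(k,\ell)$. Put $H=e^\ell$, $p=\eta/H$ and $x_i=x_{k,i}$. Let $D_\theta$ be the law of the largest offer among the base offer, the buyers of earlier stages, and the buyers of stage $t$ with smaller $k$. It is supported on $[0,x_0]$.

The buyers in the last group come from windows to the left of $W$, so their probabilities are constant on $W$. Hence
$$\mathrm{TV}(D_\theta,D_{\theta'})\le K_t|\theta-\theta'|\qquad(\theta,\theta'\in W), \tag{7}$$
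where the constant $K_t\ge1$ depends only on the earlier stages.

**Lemma 3.** *If $\theta$ lies in the $j$th cell of $W$, every rule $\tau$ satisfies*
$$1-\mathcal R(\theta,\ell,\tau)\le\phi_j(\tau,D_\theta)+10\eta.$$

*Proof.* The first $j$ buyers of $W$ appear with probability $p$ each. Its other buyers never appear, nor do those of the stage-$t$ windows to its right. Apart from the buyers included in $D_\theta$, two groups remain.

- Buyers of stage $t$ with labels $(k,\ell+rA)$, $r\ge1$. Their prices are at most $e^Bx_0$, and their total probability is at most $2me^{-A}/H$.
- Buyers of later stages. By (4) for those stages, their sum of price times probability is at most $\eta^2/(4H)$.

Call these two groups the *residual* buyers. By (3), their total probability is at most $\eta^2/(2H)$, and their sum of price times probability is at most $\eta^2x_0/H$.

Without the residual buyers, the offer equals $x_i$ with probability $p(1-p)^{j-i}$ for $1\le i\le j$, and is otherwise drawn from $D_\theta$. This law is within $m^2p^2\le\eta^2/(2H)$ of $G_j^{D_\theta}$. Therefore
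$$\mathrm{TV}\big(F_\theta,G_j^{D_\theta}\big)\le\eta^2/H .$$

In particular $H\,\mathbb P_\theta(X=x_j)\ge\eta-\eta^2$. Waiting for the price $x_j$ shows that
$$V(\theta,\ell)\ge x_j\,\frac{\eta-\eta^2}{1+\eta-\eta^2}\ge\eta x_j(1-2\eta).$$

Now split the reward of $\tau$ according to the accepted offer. Offers at most $x_{j-1}$ contribute at most $x_{j-1}=\eta^2x_j$. The offer $x_j$ contributes at most $x_j(\eta\phi_j+\eta^2)$, by (6). Every other offer comes from a residual buyer, and these contribute at most $\sum_n\gamma^n\eta^2x_0/H\le\eta^2x_j$. Since $\phi_j\le1$ and $\eta\le1/4$,
$$1-\mathcal R\le\frac{\phi_j+3\eta}{1-2\eta}\le\phi_j+10\eta. \qquad ∎$$

For a given policy, let $\Gamma_j$ be the supremum of $1-\mathcal R(\theta,\ell,\tau)$ over the $j$th cell of $W$, with $\ell$ taken from the label of $W$.

**Lemma 4.**

(a) *If the family is Lipschitz and $|W|\le\eta/(2\sqrt{N(\ell)})$, every committed policy with budget $N$ has $\frac1m\sum_j\Gamma_j\le13\eta$.*

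(b) *If $|W|\le\eta^2/(K_tH)$, every policy has $\frac1m\sum_j\Gamma_j\le\kappa+17\eta$.*

*Proof.* Fix $\theta_0\in W$, and let $\theta$ lie in the $j$th cell.

(a) The laws of the $N(\ell)$ draws under $\theta$ and $\theta_0$ are within $\sqrt{N(\ell)}\,h(F_\theta,F_{\theta_0})\le\eta$ in total variation. Condition on the selected list $S$, and apply Lemma 3 and Proposition 3(i):
$$1-\mathcal R(\theta,\ell,\tau)\le\mathbb E_\theta\psi_j(S)+10\eta\le\mathbb E_{\theta_0}\psi_j(S)+11\eta .$$
The average of the right side over $j$ is at most $13\eta$.

(b) By (6) and (7), $\phi_j(\tau,D_\theta)\le\phi_j(\tau,D_{\theta_0})+\eta$. Apply Lemma 3 and then Proposition 3(ii) with $D=D_{\theta_0}$. ∎

## C Proof of the Main Theorems

We use the following case of the mass transference principle.

**Theorem (Beresnevich and Velani, 2006).** *Let $0<s<1$, and let $B(c_i,r_i)$ be balls in $[0,1]$ with $r_i\to0$. If almost every point of $[0,1]$ lies in infinitely many of the balls $B(c_i,r_i^s)$, then the set of points lying in infinitely many $B(c_i,r_i)$ has infinite $\mathcal H^s$-measure.*

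**Proof of Theorem 1(i).** Choose positive $\lambda_j\to\infty$ slowly enough that $\sum_jb(j)N(j)^{-s/2}\lambda_j^s<\infty$. Put $\delta_j=\lambda_j/\sqrt{N(j)}$ and $\delta(\ell)=\delta_{\lfloor\ell\rfloor}$.

The first term in Proposition 1 vanishes because $N=o(H)$. The second vanishes by tightness, since $\delta(\ell)\sqrt{N(\ell)}\to\infty$. The third vanishes outside an $\mathcal H^s$-null set by Proposition 2. The same argument proves the last sentence of the theorem. ∎

**Proof of Theorem 1(ii).** The integers with $N(\ell)>e^{\ell/2}$ contribute a finite amount to $\Sigma_s$. At stage $t$ we can therefore find a set $\mathcal L$ of positive integers, all congruent modulo $A$, on which $N(\ell)\le e^{\ell/2}$ and the series still diverges.

For $\varepsilon\in(0,\eta/2]$ define
$$w_\ell=\frac{\varepsilon}{\sqrt{N(\ell)}},\qquad r_\ell=\frac{(1-\eta)w_\ell}{2m},\qquad \sigma_\ell=\begin{cases}w_\ell,&s=1,\\ r_\ell^{\,s},&s<1.\end{cases}$$
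A window of length $w_\ell$ has cells of radius $r_\ell$. Take $\varepsilon$ small enough that $w_\ell\le\sigma_\ell\le\eta$ for all $\ell$. On $\mathcal L$ we have $w_\ell\ge\varepsilon e^{-\ell/4}$. So, after increasing $L$, the length $w_\ell$ satisfies (5) for all $\ell\in\mathcal L$ with $\ell\ge L$.

Each such $\ell$ occurs in at least $b(\ell)/(3B)$ labels, and $\sigma_\ell$ is a constant multiple of $N(\ell)^{-s/2}$. The sum of $\sigma_\ell$ over these labels is therefore infinite. Select finitely many of them whose sum lies in $[1-\eta,1]$. Starting from $0$, lay intervals of lengths $\sigma_\ell$ end to end, in the order prescribed in Appendix B. At the left end of each interval place a window of length $w_\ell$ with the corresponding label.

Doing this at every stage defines the family. By Lemma 2 it is ordered, estimable and Lipschitz, with envelope $b$.

Fix a committed policy with budget $N$. Let $U_t$ be the union of the stage-$t$ cells with $\Gamma_j\le13\sqrt\eta$. By Lemma 4(a) and Markov's inequality, $U_t$ contains at least a fraction $1-\sqrt\eta$ of the cells of every window. The horizons of stage $t$ tend to infinity with $t$, so $\limsup_\ell\mathcal R=1$ at every $\theta$ that lies in infinitely many $U_t$.

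If $s=1$, then $|U_t|\ge(1-\eta)^2(1-\sqrt\eta)\to1$. Hence almost every $\theta$ lies in infinitely many $U_t$.

If $s<1$, choose one cell of $U_t$ in each window of each stage. Up to endpoints, these cells are balls whose radii $r_\ell$ tend to zero. Enlarging a radius to $r_\ell^s=\sigma_\ell$ makes the ball cover the whole interval in which its window was placed. The enlarged balls of stage $t$ thus cover $[0,1-\eta)$, and every $\theta<1$ is covered infinitely often. The mass transference principle completes the proof. ∎

**Proof of Theorem 2.** (i) For large $\ell$ take $\delta=(b(\ell)\sqrt{N(\ell)})^{-1/2}$. Then $\delta\sqrt N\to\infty$ and $\delta b\to0$. Integrate Proposition 1 over $\theta$. The first two terms vanish, using bounded convergence for the second. For the third, Lemma 1 gives
$$\int_0^1\Delta(\theta,\ell,\delta)\,d\theta\le2\delta\,\big(v(1,\ell)-v(0,\ell)\big)=O(\delta\,b(\ell))\to0 .$$

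(ii) The hypothesis also holds along the integers, because $N(\lfloor\ell\rfloor)\le N(\ell)$ and $b(\lfloor\ell\rfloor)\ge b(\ell)-1-C_b$. At stage $t$, choose an integer $\ell\ge L$ with
$$n:=\big\lceil2\sqrt{N(\ell)}/\eta\big\rceil\le b(\ell)/(3B).$$
Since $n\le b(\ell)=O(\ell)$, we may take $\ell$ large enough that the length $1/n$ satisfies (5). Partition $[0,1)$ into $n$ equal windows, and give them labels $(k,\ell)$ with increasing $k$.

Lemma 2 gives the required properties of the family. The ramps of the stage have total length $\eta$, so Lemma 4(a) yields $\int_0^1(1-\mathcal R(\theta,\ell,\tau))\,d\theta\le14\eta$. Let $t\to\infty$. ∎

For Theorem 3 we need some facts about $\kappa$. The derivative of $yE_1(y)$ is $e^{-y}(e^yE_1(y)-1)$. The function $e^yE_1(y)=\int_0^\infty e^{-x}(x+y)^{-1}dx$ decreases strictly from $\infty$ to $0$, and is less than $1/y$. So $yE_1(y)$ increases up to a point $y_*<1$ and then decreases, and
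$$\kappa=y_*E_1(y_*)=y_*e^{-y_*}\le 1/e. \tag{8}$$
Numerically, $y_*\approx0.4348$.

**Proof of Theorem 3.** (i) Reject $r=\lceil y_*H\rceil$ offers. Then wait for the first offer that beats all earlier ones, with ties broken by independent uniform marks. Accept it if it is positive, and otherwise never stop. Ranks are independent of order statistics, so the reward is
$$\sum_{n>r}\gamma^n\frac{r}{n(n-1)}\,\mathbb E\max_{i\le n}X_i^+ .$$

Let $q=\mathbb P(X>V)>0$ and $\mu=\mathbb E[X\mid X>V]$. Then $V=\mu Hq/(1+Hq)$ by (1) and (2). Also,
$$\mathbb E\max_{i\le n}X_i^+\ge\mu\big(1-(1-q)^n\big)\ge\frac{\mu nq}{1+nq}.$$
For $n>r$ put $\pi_n=\gamma^nr/(H(n-1))$. Let $\pi=\sum_n\pi_n$ and $\bar n=\sum_nn\pi_n/\pi$. Jensen's inequality gives
$$1-\mathcal R\ge\sum_{n>r}\pi_n\frac{1+Hq}{1+nq}\ge\pi\,\frac{1+Hq}{1+\bar nq}\ge\pi\min\{1,H/\bar n\}.$$
As Riemann sums, $\pi\to y_*E_1(y_*)$ and $\pi\bar n/H\to y_*e^{-y_*}$. By (8) both limits equal $\kappa$, so the right side tends to $\kappa$.

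(ii) At stage $t$, choose an $\ell\ge L$ that occurs in at least $t$ labels. In each interval $[(i-1)/t,i/t)$, $1\le i\le t$, place a window of length at most $\eta^2/(K_te^\ell)$. Give these windows labels $(k,\ell)$ with increasing $k$. Lemma 2 gives the required properties of the family.

Fix a policy. By Lemma 4(b), each window has a cell on which $1-\mathcal R\le\kappa+17\eta$. Let $O_t$ be the union of the interiors of these cells. For each $T$, the set $\bigcup_{t\ge T}O_t$ is open and dense. By Baire's theorem, the intersection of these sets is a dense $G_\delta$. On it, $\limsup_\ell\mathcal R\ge1-\kappa$.

(iii) Modify the construction so that each buyer has appearance probability zero outside its own window. At stage $t$, choose one label $(k,\ell_t)$ with $\ell_t\ge L$ and give it to every window. Let the windows be equal dyadic intervals that partition $[0,1)$, refine the earlier partitions, and have length at most $\eta^2/(K_te^{\ell_t})$.

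At any $\theta$, only the buyers of one window per stage can appear. The bounds on the mean and the envelope, and the estimator, therefore remain valid. Each window lies within a single window of each earlier stage, so (7) holds. The proofs of Lemmas 3 and 4(b) apply as written, with the first group of residual buyers empty.

Including the ramps, for any policy, any dyadic interval $I$ and all large $t$,
$$\int_I\big(1-\mathcal R(\theta,\ell_t,\tau)\big)\,d\theta\le(\kappa+18\eta)\,|I| .$$
By Fatou's lemma, $\liminf_t(1-\mathcal R(\theta,\ell_t,\tau))$ has average at most $\kappa$ on every dyadic interval. It is therefore at most $\kappa$ almost everywhere. ∎

## D Proof of Proposition 3

**Proof of the first claim.** Define
$$c_j(n)=\#\{1\le i\le j:x_i\in S_n\},\qquad Q_j(n)=\prod_{k<n}\big(1-p\,c_j(k)\big).$$
Under $G_j^D$, the rule $\tau_S$ reaches period $n$ with probability at most $Q_j(n)$. Hence, for every $D$,
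$$\phi_j(\tau_S,D)\le\psi_j(S):=\frac1H\sum_n\gamma^n\,\mathbf 1\{x_j\in S_n\}\,Q_j(n)\le1 .$$
Note that $Q_j(n)$ is nonincreasing in $j$, with $Q_0(n)=1$. By telescoping in $n$, we also have $\sum_np\,c_j(n)Q_j(n)\le1$.

Put $g=\eta^{-2}$, so that $m=g^2$, and split the indices into $g$ consecutive groups of size $g$. For $j$ in the $r$th group,
$$Q_j(n)\le Q_{rg}(n)+\big(Q_{(r-1)g}(n)-Q_{rg}(n)\big).$$
At most $\min\{c_{rg}(n),g\}$ indices in that group have $x_j\in S_n$. The differences in parentheses are nonnegative and sum over $r$ to at most $1$. Therefore
$$\sum_j\mathbf 1\{x_j\in S_n\}\,Q_j(n)\le\sum_{r=1}^gc_{rg}(n)\,Q_{rg}(n)+g .$$
Multiply by $\gamma^n/H$ and sum over $n$, to obtain $\sum_j\psi_j(S)\le g/(pH)+g=g/\eta+g$. Dividing by $g^2$ gives $\eta+\eta^2\le2\eta$. ∎

The second claim uses a bound for the discounted version of the secretary linear program.

**Lemma 5.** *If $z_n\ge0$ and $z_n+\sum_{k<n}z_k/k\le1$ for all $n\ge1$, then $\sum_n\gamma^nz_n\le\kappa H+2$.*

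*Proof.* Let $f(y)=\kappa$ for $0\le y\le y_*$, and $f(y)=yE_1(y)$ for $y\ge y_*$. This function is nonincreasing and tends to zero. It satisfies
$$\big(f(y)/y\big)'\le-e^{-y}/y .$$
Above $y_*$ this is an equality. Below $y_*$ it says $\kappa\ge ye^{-y}$, which follows from (8) and $y_*<1$.

Put $\beta=\log(1/\gamma)\ge1/(H+1)$ and $T_n=f(n\beta)/\beta$. Integrating the last display over $[(n-1)\beta,n\beta]$ gives $T_{n-1}/(n-1)-T_n/n\ge\gamma^n/n$ for $n\ge2$. Hence
$$T_{n-1}-T_n+T_n/n\ge(1-1/n)\gamma^n,$$
and this is trivially true for $n=1$.

Multiply the $n$th constraint by $T_{n-1}-T_n\ge0$ and sum over $n$:
$$\sum_n(1-1/n)\gamma^nz_n\le\sum_nz_n\big(T_{n-1}-T_n+T_n/n\big)\le T_0\le\kappa(H+1).$$
The constraints also give $\sum_nz_n/n\le1$. Adding the two bounds proves the lemma. ∎

**Proof of the second claim.** Write $\mathbb P_j$ for probabilities under $G_j^D$, and let
$$a_{n,j}=\mathbb P_j(\tau=n,\ X_n=x_j).$$
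The event $\{\tau\ge n\}$ is independent of $X_n$, so $a_{n,i}\le p\,\mathbb P_i(\tau\ge n)$.

Put $p'=p/(1-\eta)$. Since $mp\le\eta$, for $i\ge j$ we have the following inequalities between measures:
$$G_i^D\ge\frac{1-ip}{1-jp}\,G_j^D\ge(1-p')^{i-j}\,G_j^D .$$
Thus $\mathbb P_i(\tau=k,X_k=x_j)\ge(1-p')^{k(i-j)}a_{k,j}$. For $k<n$ and $j\le i$, these events are disjoint subsets of $\{\tau<n\}$. It follows that
$$\frac{a_{n,i}}p+\sum_{k<n}\sum_{j\le i}(1-p')^{k(i-j)}a_{k,j}\le1. \tag{9}$$

Suppose $j\le(1-\eta)m$ and $k\ge\eta H$. Then $pk\eta m\ge1/\eta$, so
$$\sum_{i=j}^m(1-p')^{k(i-j)}\ge\frac{1-(1-p')^{k\eta m}}{1-(1-p')^k}\ge\frac{1-e^{-1/\eta}}{kp'}\ge\frac{(1-\eta)^2}{kp}.$$
Define
$$z_n=\frac{(1-\eta)^2}{mp}\,\mathbf 1\{n\ge\eta H\}\sum_{j\le(1-\eta)m}a_{n,j}.$$
Averaging (9) over $i=1,\ldots,m$ shows that $(z_n)$ satisfies the hypothesis of Lemma 5.

Finally,
$$\frac1m\sum_j\phi_j(\tau,D)=\frac1{mpH}\sum_{n,j}\gamma^na_{n,j}.$$
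Since $a_{n,j}\le p$, the terms with $j>(1-\eta)m$ contribute at most $\eta$, and so do the terms with $n<\eta H$. By Lemma 5, the remaining terms contribute at most
$$\frac{\kappa+2/H}{(1-\eta)^2}\le(\kappa+\eta)(1+4\eta)\le\kappa+4\eta,$$
where we used $2/H\le\eta\le1/4$ and $\kappa<1/2$. The total is at most $\kappa+6\eta$. ∎
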